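\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\def\eps{\varepsilon}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\cC{\mathcal{C}}
\def\cV{\mathcal{V}}
\def\d{{\rm d}}
\def\1{\mathbf{1}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Distribution-Free Inference for Sparse Mixtures\\ with Effects of Both Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fraction $\eps$ of a sample is shifted by effects of unknown sizes and signs, and the null distribution is only known to be symmetric. We ask how much of this model can be recovered. Suppose no effect size occurs with both signs. Under the usual condition for deconvolution, we show that the null distribution, the effects distribution and $\eps$ are all identified when $\eps<1/2$. We then propose a lower confidence bound for $\eps$ that is valid for every symmetric null and every effects distribution, and show that it is consistent when $\eps\le1/3$. Both constants are best possible. In the sparse normal mixture model, we find the exact boundary for the existence of a consistent distribution-free bound, and show that ours attains it. The boundary is given by an obstacle problem in the complex plane. It equals the Ingster--Donoho--Jin detection boundary in the very sparse regime. In the moderately sparse regime it lies strictly above, by a factor tending to $4/\pi$ at the edge of the dense regime.
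\end{abstract}

\section{Introduction}

Once a sample has been declared heterogeneous, one wants to know how much of it is affected, and in what way. We study this question in the model
\begin{equation}\label{model}
X_1,\dots,X_n\ \stackrel{\rm iid}{\sim}\ P=(1-\eps)F+\eps\,F*G .
\end{equation}
Each observation is noise, drawn from the null distribution $F$, plus an independent effect. The effect is zero with probability $1-\eps$ and is otherwise drawn from $G$, where $G(\{0\})=0$. None of $F,\eps,G$ is known. In a crossover trial, for instance, $\eps$ is the fraction of subjects for whom the two treatments differ, some doing better on the first and some on the second.

\citet{acw} showed that the symmetry of $F$ can replace the knowledge of $F$ when the task is to test $\eps=0$ and all effects are positive. They left open the case of effects of both signs, pointing to the example $G=\frac12(\delta_\mu+\delta_{-\mu})$. In that example nothing can be done, because $P$ is symmetric and so is itself a possible null distribution. We show that, apart from this kind of cancellation, sparsity can replace the sign constraint, and that one can then do much more than test.

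Our assumptions on the null distribution are the following.
\begin{enumerate}
\item[(A1)] $F$ is symmetric about zero.
\item[(A2)] The characteristic function of $F$ does not vanish identically on any interval.
\end{enumerate}
Assumption (A2) is the usual condition for $G$ to be identified when $F$ is known. It is never needed for the validity of our procedure. Writing $\check G$ for the reflection of $G$ about zero, we measure cancellation by the \emph{mirrored fraction}
\[
\chi(G):=(G\wedge\check G)(\bbR)\in[0,1],
\]
and call $G$ \emph{mirror-free} if $\chi(G)=0$. One-sided distributions are mirror-free, and so is any discrete distribution without two opposite atoms.

We call $(F,\eps,G)$ an \emph{explanation} of $P$ if \eqref{model} and (A1) hold. A statistic $\bar\eps$ is a \emph{distribution-free bound} at level $\alpha<1$ if $\P(\bar\eps>\eps)\le\alpha$ for every $(F,\eps,G)$ satisfying (A1). Only lower bounds are of interest, since tiny effects cannot be told from null ones. Along a sequence of models, the bound is \emph{consistent} if $\bar\eps/\eps_n\to1$ in probability as $n\to\infty$.

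\subsection{A benchmark: sparse generalized Gaussian mixtures}\label{sec:gg}

Following \citet{dj04} and \citet{acw}, we use as a benchmark the model where $F$ has density proportional to $\exp(-|x|^\gamma/\gamma)$ and
\begin{equation}\label{param}
\eps_n=n^{-\beta},\qquad G=\delta_{\mu_n},\qquad \mu_n=(\gamma r\log n)^{1/\gamma},\qquad \tfrac12<\beta<1,\quad 0<r<1 .
\end{equation}
The range $\beta>1/2$ is the sparse regime, and $\beta<1/2$ is the dense regime. When $\gamma\le1$, the effects can be detected if $r>2\beta-1$, and the two hypotheses merge if $r<2\beta-1$. For the normal model ($\gamma=2$), define on $\bbR$
\begin{equation}\label{BT}
T(x)=1-(1-|x|)_+^2,\qquad
B(x)=\begin{cases}\frac12+x^2,&|x|\le\frac12,\\ T(x),&|x|\ge\frac12.\end{cases}
\end{equation}
Detection is possible if $\beta<B(\sqrt r)$ and impossible if $\beta>B(\sqrt r)$ \citep{ingster,dj04}. Among the tests of \citet{acw}, the CUSUM sign test attains this boundary, while the tail-run test has boundary $\beta=T(\sqrt r)$. The two curves differ for $r<1/4$ (moderately sparse regime) and agree for $r\ge1/4$ (very sparse regime).

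\subsection{Estimating the proportion and the null}

When $F$ is known, lower confidence bounds for $\eps$ are given by \citet{mr} and \citet{ps}, among others. In the normal model, the bound of \citet{mr} is consistent when $r>2\beta-1$, and \citet{cjl} obtain consistency throughout the detectable region. A normal null with unknown parameters is considered by \citet{efron} and \citet{jc}.

When $F$ is only known to be symmetric, \citet{acj} estimate the largest symmetric component of $P$. In model \eqref{model}, the resulting proportion is $\eps\,[1-\chi(F*G)]$. This falls short of $\eps$ whenever $F$ has a positive density, and is about $0.68\,\eps$ for unit effects in standard normal noise. Under the same assumption, \citet{xiang} estimate a surrogate for the local false discovery rate, obtained by comparing the two sides of the sample.

The additive structure is used by \citet{bmv} and \citet{hwh}, who identify mixtures of two or three shifts of a symmetric distribution. We borrow from the latter paper the observation that subtracting an independent copy of the effect makes the data symmetric. Deconvolution with unknown symmetric noise is studied by \citet{dh}, who assume that the signal has no symmetric factor and select a solution of minimum variance, and by \citet{fsv} for a one-sided signal. \citet{gll} dispense with symmetry but need multivariate data. For one-sided effects, identification is closely related to the classical recovery of a minimum-phase signal from its phase \citep[see][]{hlo}. That argument rests on analyticity in a half-plane, which is lost when both signs occur.

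\subsection{A new procedure: the sparsest explanation}

Let $P_n$ be the empirical distribution, let $\kappa_n=\sqrt{12\log(4n)/n}$, and define the set of distributions
\[
\cC_n=\Big\{Q:\ \big|\sqrt{Q(I)}-\sqrt{P_n(I)}\big|\le\kappa_n\ \text{ for all intervals } I\Big\}.
\]
It contains $P$ with probability at least $1-1/n$ (Appendix~\ref{sec:perf}). Call an explanation \emph{admissible} if it explains some $Q\in\cC_n$, and set
\begin{equation}\label{hat}
\hat\eps=\inf\{\eps':(F',\eps',G')\text{ is admissible}\}.
\end{equation}
This is a neighborhood procedure in the sense of \citet{donoho88}, and it is a distribution-free bound at level $1/n$ by construction. We also let $(\hat F,\tilde\eps,\hat G)$ be any admissible explanation with $\tilde\eps\le\hat\eps+1/n$.\footnote{Our conclusions hold deterministically on the event $\{P\in\cC_n\}$, so the choice and its measurability play no role.} The difficulty is to show that the freedom in $F'$ and $G'$ does not make $\hat\eps$ too small.

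\medskip\noindent{\bf Main result.}
For every $F$ satisfying (A1)--(A2) and every mirror-free $G$, the bound $\hat\eps$ is consistent when $\kappa_n\ll\eps_n\le1/3$, and no distribution-free bound has this property beyond $1/3$ (Propositions~\ref{prp:dense} and~\ref{prp:third}). In the sparse normal model there is a curve $\beta^\dagger(r)$ such that $\hat\eps$ is consistent when $\beta<\beta^\dagger(r)$, while every distribution-free bound underestimates $\eps_n$ by a power of $n$ when $\beta>\beta^\dagger(r)$ (Proposition~\ref{prp:normal}). This curve is the detection boundary if and only if $r\ge1/4$ (Proposition~\ref{prp:curve}).

\subsection{Content}

Section~\ref{sec:id} deals with identification. Section~\ref{sec:bound} gives the performance of \eqref{hat} for general null distributions and for generalized Gaussian ones. Section~\ref{sec:normal} derives the exact boundary in the normal model, and Section~\ref{sec:disc} is a discussion. Proofs are in the appendix: structural results in Appendix~\ref{sec:struct}, lower bounds in Appendix~\ref{sec:lower}, and performance bounds in Appendix~\ref{sec:perf}.

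\subsection{Notation}

For a finite signed measure $w$, we write $\check w$ for its reflection, $w_+$ and $w_-$ for its positive and negative parts, and $\|w\|=w_+(\bbR)+w_-(\bbR)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, of numbers or of measures. The \emph{odds measure} of an explanation with $\eps<1$ is $u=\frac{\eps}{1-\eps}G$, so that $P=(1-\eps)F*(\delta_0+u)$. The standard normal distribution is $\Phi$, with density $\varphi$ and survival function $\bar\Phi$, and $\varphi_\theta=\varphi(\cdot-\theta)$. We write $z=x+iy$ for a complex number, and $a_n\ll b_n$ for $a_n/b_n\to0$.

\section{Identification}\label{sec:id}

Two explanations of the same distribution can differ only to the extent that their mirrored parts differ.

\begin{prp}\label{prp:id}
Let $(F,\eps,G)$ and $(F',\eps',G')$ explain the same $P$, with odds measures $u$ and $v$. Assume that $F$ satisfies {\rm(A2)}, that $0<\eps<1/2$, and that $\eps'<1$. Then
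\[
\|u-v\|\le\frac{1-\eps}{1-2\eps}\,\|u\wedge\check u-v\wedge\check v\| .
\]
In particular, if $G$ and $G'$ are mirror-free, then $(F',\eps',G')=(F,\eps,G)$.
\end{prp}

No smoothness or moment condition is imposed, and the sign attached to each effect size need not be known.

The constant $1/2$ cannot be improved. For $t>0$, take the probability measures
\[
\nu\propto\delta_0+\delta_1,\qquad \nu'\propto\delta_0+\delta_1+t(\delta_{3}+\delta_{-2}).
\]
Both are symmetric about $1/2$. Hence $F=\Phi*\nu'*\delta_{-1/2}$ and $F'=\Phi*\nu*\delta_{-1/2}$ satisfy (A1)--(A2), and $F*\nu=F'*\nu'$. These are two mirror-free explanations of one distribution, with $\eps=1/2$ and $\eps'$ arbitrarily close to $1/2$.

\section{Performance of the sparsest explanation}\label{sec:bound}

\subsection{Fixed proportions and the dense regime}

A distribution-free bound must allow for all explanations, including those that are not mirror-free. Its consistency therefore requires more than identification.

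\begin{prp}\label{prp:dense}
Fix $F$ satisfying {\rm(A1)--(A2)} and any $G$. Assume that $\kappa_n\ll\eps_n\le1/3$. Then, with probability at least $1-1/n$,
\[
1-2\chi(G)-o(1)\ \le\ \hat\eps/\eps_n\ \le\ 1 .
\]
If $G$ is mirror-free and $\limsup\eps_n<1/3$, then moreover $\hat G\to G$ and $\hat F\to F$ weakly, in probability.
\end{prp}

The conclusions about $\eps_n$ and $G$ use only the approximate symmetry of $P_n*(\delta_0+\check v)$, where $v$ is the fitted odds measure. They therefore hold, with the same proof, for the linear program that minimizes $\|v\|$ over measures $v\ge0$ subject to the Smirnov-type constraint
\[
\big|[P_n*(\delta_0+\check v)](I)-[P_n*(\delta_0+\check v)](-I)\big|\le4\kappa_n(1+\|v\|)\quad\text{for all intervals }I.
\]

\emph{Multiple testing.} Suppose $\eps\in(0,1/3)$ is fixed, $G$ is mirror-free, and $F$ has a density $f$. Let $p$ be the density of $P$, and $\hat p$ an $L^1$-consistent kernel estimate of it. The measure $\hat\nu=(1-\tilde\eps)\delta_0+\tilde\eps\hat G$ has a convolution inverse of norm at most $1/(1-2\tilde\eps)$, given by a geometric series. So $\hat f=\hat p*\hat\nu^{-1}$ satisfies
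\[
\|\hat f-f\|_1\le\frac{\|\hat p-p\|_1+\|p-f*\hat\nu\|_1}{1-2\tilde\eps}\to0
\]
in probability, by Proposition~\ref{prp:dense} and the continuity of translations in $L^1$. Consequently $(1-\tilde\eps)\hat f/\hat p$, clipped to $[0,1]$, converges in $L^1(P)$ to the local false discovery rate $(1-\eps)f/p$ itself.

\medskip
Between $1/3$ and $1/2$, the mirror-free explanation is still unique but need not be the sparsest.

\begin{prp}\label{prp:third}
Let $F$ be the double-exponential distribution and $1/3<\eps<1/2$. There is a mirror-free $G$ with five atoms such that $P$ also has an explanation with $\eps'<\eps$. In this model, every distribution-free bound at level $\alpha$ satisfies $\P(\bar\eps>\eps')\le\alpha$ for all $n$.
\end{prp}

\subsection{The sparse regime}

When the effects are large, it is enough to compare the count near each effect with the count near its mirror image.

\begin{prp}\label{prp:count}
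Let $F$ be generalized Gaussian with parameter $\gamma>0$, and let $\eps_n=n^{-\beta}$ with $1/2<\beta<1$. Let $G$ have $k$ atoms, with arbitrary signs and weights, and with absolute values $(\gamma r_j\log n)^{1/\gamma}$, where $r_1<\dots<r_k$ are fixed. If $r_1>2\beta-1$, then $\hat\eps$ is consistent.
\end{prp}

\emph{Generalized Gaussian mixture model.} In model \eqref{param} with $\gamma\le1$, the bound $\hat\eps$ is thus consistent all the way down to the detection boundary, which is the best possible even when $F$ is known. In the normal model, counting is not optimal, as we see next.

\section{The normal mixture model}\label{sec:normal}

The boundary is built from the curves $B$ and $T$ of the CUSUM sign test and the tail-run test. Let $\cV_\beta$ be the set of subharmonic functions $V$ on $\bbC$ such that
\begin{equation}\label{obstacle}
V(x+iy)\le B(x)+y^2\quad\text{on }\bbC,\qquad\qquad V(x)\le\beta\vee T(x)\quad\text{on }\bbR .
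\end{equation}
This set has a largest element $V_\beta$ (Lemma~\ref{lem:env}). Define
\[
\beta^\dagger(r)=\sup\{\beta:\ V_\beta(\sqrt r)\ge\beta\}.
\]

\begin{prp}\label{prp:normal}
Consider model \eqref{param} with $\gamma=2$.
\begin{itemize}
\item[(i)] If $\beta<\beta^\dagger(r)$, then $\hat\eps$ is consistent.
\item[(ii)] If $\beta>\beta^\dagger(r)$, there is $c>0$ such that every distribution-free bound $\bar\eps$ at level $\alpha$ satisfies
$\P(\bar\eps>n^{-c}\eps_n)\le\alpha+o(1)$.
\end{itemize}
\end{prp}

Here is the reason for \eqref{obstacle}. The average of an odd function $K$ over the sample is unbiased for $\eps\int K*F\,\d G$, whatever the symmetric null. It gives a tight lower bound on $\eps$ if the entire function $K*\Phi$ is close to $1$ at $\mu_n$ and is at most $1$ at the other plausible effect sizes. Since $K*\Phi$ is odd and effects may have either sign, this is a bound on its modulus. The function $V$ is $\log|K*\Phi/\eps_n|$, rescaled. The first constraint keeps the variance small. The second is the bound on the modulus, relaxed at effect sizes that would show up among the extreme observations. The use of duality and complex analysis in such problems follows \citet{dl} and \citet{pw}.

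\begin{prp}\label{prp:curve}
If $1/4\le r<1$, then $\beta^\dagger(r)=B(\sqrt r)$. If $0<r<1/4$, then
\[
\Big(\frac12+\frac{\pi}{4}r\Big)\vee T(\sqrt r)\ \le\ \beta^\dagger(r)\ <\ \frac12+r=B(\sqrt r).
\]
Moreover, $\beta^\dagger(r)=\frac12+\frac\pi4r+O(r^{5/3})$ as $r\to0$.
\end{prp}

Near $\beta=1/2$, therefore, detection requires $r>\beta-\frac12$, a consistent distribution-free bound requires $r>(\frac4\pi+o(1))(\beta-\frac12)$, and the counting argument requires $r>2(\beta-\frac12)$. Between the first two thresholds, the CUSUM sign test establishes that there are effects, but no distribution-free method can certify more than a vanishing fraction of them.

This gap appears only when both the null and the signs are unknown.

\begin{prp}\label{prp:side}
Consider model \eqref{param} with $\gamma=2$. Restrict the infimum in \eqref{hat} either to $F'=\Phi$, or to $G'$ carried by $(0,\infty)$. In both cases, the resulting bound is consistent whenever $\beta<B(\sqrt r)$.
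\end{prp}

The first case is essentially due to \citet{cjl}. Their idea of comparing two nearby tail probabilities is used here and in the first half of the proof of Proposition~\ref{prp:normal}(i).

\section{Discussion}\label{sec:disc}

\subsection{Beyond a univariate null with known center}

The proof of Proposition~\ref{prp:id} uses only convolution and reflection, so the result holds in $\bbR^d$ for centrally symmetric $F$. Nor does the center need to be known. Suppose $F$ and $F'$ are symmetric about $c$ and $c'$ in $\bbR$, with $\eps,\eps'<1/2$. Let $\psi$ and $\psi'$ be the characteristic functions of the two effects, null ones included. They have positive real parts. By (A2), $e^{it(c-c')}\psi(t)\overline{\psi'(t)}$ is real. It never vanishes, so its continuous argument is identically zero. Hence $|t(c-c')|<\pi$ for all $t$, and $c=c'$.

\subsection{What remains open}

We have no closed form for $\beta^\dagger$ when $r<1/4$, and we do not know the corresponding boundary for $\gamma>1$, $\gamma\ne2$. We have also not addressed the computation of \eqref{hat} in the sparse regime, where the constraint that $F'$ be a positive measure matters.

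\appendix
\numberwithin{equation}{section}

\section{Structural results}\label{sec:struct}

\subsection{An inequality for measures}

Let $P$ have an explanation with odds measure $u$. Let $v$ be any finite positive measure, and put $w=v-u$. Expanding the convolutions and using $\check F=F$ gives
\begin{equation}\label{cross}
\check P*(\delta_0+v)-P*(\delta_0+\check v)=(1-\eps)\,F*\big(w-\check w+\check u*w-u*\check w\big).
\end{equation}
In particular, the left-hand side vanishes whenever $v$ is the odds measure of an explanation of $P$.

The second part of the next lemma is a cone argument of the kind used for $\ell^1$ minimization \citep{dhuo}.

\begin{lem}\label{lem:key}
Let $u,v,a$ be finite positive measures, with $w=v-u$ and $\eta=\|a\|$. If $w-\check w=a*\check w-\check a*w$, then
\begin{align}
(1-\eta)\|w\|&\le\|u\wedge\check u-v\wedge\check v\|,\label{key1}\\
(1-2\eta)\|w_-\|+\eta\big(\|u\|-\|v\|\big)&\le\|u\wedge\check u\|.\label{key2}
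\end{align}
\end{lem}

\begin{proof}
We argue pointwise, with densities relative to a symmetric dominating measure. The hypothesis gives $\frac12\|w-\check w\|\le\eta\|w\|$.

For real numbers, $|p_+-q_+|+|p_--q_-|=|p-q|$. Apply this to $p=v-\check v$ and $q=u-\check u$. These are odd, so reflection exchanges the two terms on the left, and $\|p_+-q_+\|=\frac12\|w-\check w\|$. Since $v=p_++v\wedge\check v$ and $u=q_++u\wedge\check u$, the triangle inequality gives \eqref{key1}.

Next, $(\check w-w)_+\ge w_--w_-\wedge\check w_-$, as one checks separately where $w<0$ and where $w\ge0$. Also $w_-\le u$. Hence
\[
\|w_-\|-\|u\wedge\check u\|\le\tfrac12\|w-\check w\|\le\eta\|w\|=\eta\big(2\|w_-\|+\|v\|-\|u\|\big),
\]
which is \eqref{key2}.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:id}}

By (A2), convolution with $F$ is injective on finite signed measures. So \eqref{cross} shows that Lemma~\ref{lem:key} applies with $a=u$ and $\eta=\eps/(1-\eps)$, and \eqref{key1} is the stated inequality. If $u=v$, then $\eps=\eps'$ and $G=G'$. Finally $F=F'$, because the Fourier transform of $\delta_0+u$ has no zeros. \qed

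\subsection{The obstacle problem}

We use standard facts about subharmonic functions: the two-constants theorem, the gluing theorem, and the subharmonicity of the upper regularization of a locally bounded above supremum \citep{ransford}. Note that $0\le T\le B\le1$, that $\frac12\le B(x)\le\frac12+x^2$, and that $T$ and $B$ are even and $2$-Lipschitz. For every $\beta$, the set $\cV_\beta$ contains
\[
H(z):=\Re(2z-z^2)\vee\Re(-2z-z^2)=2|x|-x^2+y^2 .
\]

\begin{lem}\label{lem:env}
Every $V\in\cV_\beta$ satisfies $V(x+iy)\le\beta\vee T(x)+5\sqrt{|y|}$ for $|y|<1$. The set $\cV_\beta$ has a largest element.
\end{lem}

\begin{proof}
Let $0<y<1$, and consider the upper half-disc with center $x$ and radius $\sqrt y$. We have $V\le2$ on the arc and $V\le\beta\vee T(x)+2\sqrt y$ on the diameter. The harmonic measure of the arc at $x+iy$ is $\frac4\pi\arctan\sqrt y$, and the bound follows. The case $y<0$ is the same. All the majorants involved are continuous, so the upper regularization of $\sup\cV_\beta$ satisfies \eqref{obstacle}.
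\end{proof}

\subsection{Proof of Proposition~\ref{prp:curve}}

Put $m=\sqrt r$. Since $H(m)=T(m)$, we have $T(m)\le\beta^\dagger(r)\le B(m)$. This settles the case $r\ge1/4$. From now on $m<1/2$.

\emph{Strict inequality.} Suppose $\beta^\dagger(r)=\beta:=\frac12+r$. As $V_\beta$ increases with $\beta$, we get $V_\beta(m)=\beta$. Also $T<\beta$ near $m$. For small $t>0$, the subharmonic function
\[
\zeta\mapsto t^{-1}\big[V_\beta(m+t\zeta)-\beta\big]-2m\Re\zeta
\]
vanishes at $0$, is at most $t$ on the unit disc, and is at most $-m$ on $[\frac12,1]$. The two-constants theorem gives $0\le t-c_0m$ for an absolute constant $c_0>0$. This fails for small $t$.

\emph{An extremal function.} Let $D=\{z:x>0,\ x^2-y^2>\frac12\}$. Using the principal square root, define
\[
U(z)=\frac12+2\Re\int_{1/\sqrt2}^z\sqrt{1-\zeta^2}\,\d\zeta,\qquad z\in D\setminus[1,\infty).
\]
This function is harmonic, with $U_x-iU_y=2\sqrt{1-z^2}$. It has three properties.
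\begin{itemize}
\item On $\partial D$ we have $\sqrt{1-z^2}=\bar z$. So $U$ and $|z|^2$ agree there, together with their gradients.
\item $U$ increases on $[1/\sqrt2,1]$ and extends continuously to $[1,\infty)$ with the constant value $\pi/4$. Across this half-line, $U_y$ jumps upward by $4\sqrt{x^2-1}$.
\item $0\le U\le|z|^2$ in $D$. Indeed, write $\sqrt{1-z^2}=p+iq$. Then $p\ge0$, $|pq|=|xy|$ and $p^2-q^2<x^2-y^2$, which force $p<x$. So $0\le U_x\le2x$, and we integrate horizontally from $\partial D$.
\end{itemize}
Set $U(z)=U(-z)$ on $-D$, and $U(z)=|z|^2$ on the rest of the plane. Then $U$ is subharmonic on $\bbC$, with $U\le|z|^2$ everywhere and $U\le U(1)=\pi/4$ on $\bbR$.

\emph{Lower bound.} Let $V=[\frac12+rU(z/m)]\vee H$ for $|x|<\frac12$, and $V=H$ elsewhere. On the lines $|x|=\frac12$ we have $H=\frac12+|z|^2$, so $V$ is subharmonic by the gluing theorem. It belongs to $\cV_\beta$ for $\beta=\frac12+\frac\pi4r$, and $V(m)\ge\beta$.

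\emph{Expansion.} Let $r$ be small, and suppose $V_\beta(m)\ge\beta$ with $\beta=\frac12+\frac\pi4\tau^2r$ and $\tau>1$. Necessarily $\tau^2\le4/\pi<2$. Put $R=1/(4m)$, so that $T(mx)<\beta$ for $|x|\le R$. The function
\[
h(z)=r^{-1}\big[V_\beta(mz)-\tfrac12\big]-\tau^2U(z/\tau)
\]
is subharmonic on $\Omega=\{z\in\tau D:|z|<R\}\setminus[\tau,\infty)$, which contains the point $1$. By \eqref{obstacle}, $h\le0$ on the hyperbola and on the slit, and $h\le R^2$ where $|z|=R$. Outside the disc of radius $2$, the domain $\Omega$ lies in two disjoint sectors of opening $\pi/4$. So the harmonic measure of $\{|z|=R\}$ at $1$ is $O(R^{-4})$. Therefore
\[
2\tau^2\int_{1/\tau}^1\sqrt{1-x^2}\,\d x\le h(1)\le O(R^{-2})=O(r),
\]
which gives $\tau=1+O(r^{2/3})$. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Proof of Proposition~\ref{prp:third}}

Let $\eta=\eps/(1-\eps)\in(\frac12,1)$ and $a\in(\frac12,\eta)$. Define
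\[
\zeta=\delta_3+\delta_6+\delta_{-2}+\delta_{-5},\qquad u_1=\tfrac14(\eta-a)\zeta,\qquad u=a\delta_1+u_1 .
\]
Then $G=u/\eta$ is mirror-free. Define the symmetric measures
\[
\xi=a(\delta_3+\delta_{-3}+\delta_5+\delta_{-5}),\qquad\rho_0=\delta_4+\delta_{-4}-\xi,\qquad\rho=\rho_0+(u_1+\check u_1)*\xi .
\]
We have $\rho(\bbR)=2-4a+8a(\eta-a)$, and we take $a$ so close to $\eta$ that this is negative. Since $u_1*\rho_0\ge-u_1*\xi$,
\[
(\delta_0+u)*\rho\ \ge\ (\delta_0+a\delta_1)*\rho_0=(1-a^2)(\delta_4+\delta_{-4})-a(\delta_3+\delta_{-5})-a^2(\delta_6+\delta_{-2})\ \ge\ -\zeta .
\]
Let $\sigma=\delta_0+t\rho$. For small $t>0$, we get $(\delta_0+u)*\sigma\ge\delta_0$ and $0<\sigma(\bbR)<1$. So
\[
\nu'=(1-\eps)(\delta_0+u)*\sigma/\sigma(\bbR)
\]
is a probability measure with $\nu'(\{0\})>1-\eps$.

Let $f(x)=\frac12e^{-|x|}$ and $f_1=\sigma(\bbR)\sum_{k\ge0}(-t)^kf*\rho^{*k}$. As $\rho$ is carried by $[-11,11]$, we have $|f*\rho^{*k}|\le(e^{11}\|\rho\|)^kf$. So for small $t$ the series converges to a positive, even probability density. By construction, $f_1*\nu'=(1-\eps)f*(\delta_0+u)$, which is the density of $P$. \qed

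\subsection{Proof of Proposition~\ref{prp:normal}(ii)}

Here and in Appendix~\ref{sec:perf}, we write $m=\sqrt r$, $s=\sqrt{2\log n}$ and $\mu=\mu_n=ms$. The Gaussian tail bound gives
\begin{equation}\label{tail}
\int_{|x|>s}\varphi_\theta(x)\,\d x\le2n^{T(\theta/s)-1},\qquad\text{and also}\qquad\varphi_\theta\le n^{T(\theta/s)}\varphi\ \text{ on }[-s,s].
\end{equation}
Consider the Hilbert space of functions on $[-s,s]$ with norm $\|h\|_*^2=n\int_{-s}^sh^2/\varphi$. Since $\varphi_\theta^2/\varphi=e^{\theta^2}\varphi_{2\theta}$,
\begin{equation}\label{norm}
\|\varphi_{sx}\|_*\le n^{\frac12+x^2-\frac12(2|x|-1)_+^2}\le n^{B(x)}\le n .
\end{equation}
As $\beta>\beta^\dagger(r)$, we have $\beta>T(m)$, and $V_\beta(m)<\beta-2c$ for some $c>0$. Let $\eta=\eps_n/(1-\eps_n)$ and $W(\theta)=n^{\beta\vee T(\theta/s)}$.

\emph{Step 1: a signed approximation.} We claim that, for large $n$, there is a finitely supported signed measure $w$ with
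\begin{equation}\label{approx}
\int W\,\d|w|\le n^{-c},\qquad\|\eta\varphi_\mu-\varphi*w\|_*\le n^{-c}.
\end{equation}
Suppose not. Then $n^c\eta\varphi_\mu$ lies outside the set of all $\varphi*w+e$ with $w$ finitely supported, $\int W\d|w|\le1$ and $\|e\|_*\le1$. This set is convex and symmetric, and contains a ball about zero. By the Hahn--Banach theorem, there is a continuous linear functional $h\mapsto\int_{-s}^sKh$ that is at most $1$ on the set and at least $1$ at $n^c\eta\varphi_\mu$. In particular, its norm is at most $1$.

The function $\Psi(\theta)=\int_{-s}^sK\varphi_\theta$ is entire. It satisfies $|\Psi|\le W$ on $\bbR$ and $\Psi(\mu)\ge n^{\beta-2c}$. Moreover $|\varphi_{s(x+iy)}|=n^{y^2}\varphi_{sx}$, so \eqref{norm} gives $|\Psi(sz)|\le n^{B(x)+y^2}$. Thus $V(z)=\log|\Psi(sz)|/\log n$ belongs to $\cV_\beta$ and has $V(m)\ge\beta-2c$. This contradicts the choice of $c$.

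\emph{Step 2: a sparser explanation.} We turn the negative weights of $w$ into effects of the opposite sign, and absorb the difference in the null. Let
\[
v=w_++\check w_-,\qquad\sigma=w_-+\check w_-,\qquad h=(\varphi*\sigma)\1_{[-s,s]},\qquad f_1=\varphi-h .
\]
Then $v\ge0$, $\sigma$ is symmetric, and $v-\sigma=w$. By \eqref{tail} and \eqref{approx}, $0\le h\le2n^{-c}\varphi$, so $f_1$ is even and positive for large $n$. Let $Q$ have density proportional to $q_1=f_1*(\delta_0+v)$. It has an explanation with null density proportional to $f_1$ and with
\[
\eps'\le\|v\|\le n^{-c}\eps_n .
\]

\emph{Step 3: $P$ and $Q$ merge.} The density of $P$ is proportional to $p_1=\varphi+\eta\varphi_\mu$. On $[-s,s]$ we have $p_1-q_1=(\eta\varphi_\mu-\varphi*w)+h*v$. By \eqref{norm},
\[
\|h*v\|_*\le\|\varphi*\sigma*v\|_*\le n\|\sigma\|\|v\|\le2n^{1-2\beta}\to0 .
\]
With \eqref{approx}, this gives $\|p_1-q_1\|_*\to0$. Outside $[-s,s]$ we have $|p_1-q_1|\le\eta\varphi_\mu+\varphi*v$. The integral of the right-hand side over that set is $o(1/n)$, by \eqref{tail}, \eqref{approx} and $\beta>T(m)$. Hence
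\[
\int(\sqrt{p_1}-\sqrt{q_1})^2\le\frac1n\|p_1-q_1\|_*^2+\int_{|x|>s}|p_1-q_1|=o(1/n).
\]
Since $\int p_1\ge1$, normalizing $\sqrt{p_1}$ and $\sqrt{q_1}$ in $L^2$ at most doubles their distance. So the squared Hellinger distance between $P$ and $Q$ is $o(1/n)$, and $\|P^{\otimes n}-Q^{\otimes n}\|\to0$. A distribution-free bound exceeds $n^{-c}\eps_n$ with probability at most $\alpha$ under $Q$, and therefore at most $\alpha+o(1)$ under $P$. \qed

\section{Performance bounds}\label{sec:perf}

We use the relative Vapnik--Chervonenkis inequalities \citep[Theorem~5.1]{bbl}. For a class of sets with growth function $S$, each of
\[
\sup_I\frac{P(I)-P_n(I)}{\sqrt{P(I)}}\qquad\text{and}\qquad\sup_I\frac{P_n(I)-P(I)}{\sqrt{P_n(I)}}
\]
is at most $2\sqrt{\log(4S(2n)/\delta)/n}$ with probability at least $1-\delta$. For intervals, $S(2n)\le4n^2$. Taking $\delta=1/(2n)$ gives $\P(P\in\cC_n)\ge1-1/n$.

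We work on this event throughout. Then $\hat\eps\le\eps_n$, and every $Q\in\cC_n$ satisfies
\begin{equation}\label{band}
|Q(I)-P(I)|\le4\kappa_n\wedge\big(4\kappa_n\sqrt{P(I)}+4\kappa_n^2\big)\quad\text{for all intervals }I .
\end{equation}
It remains to bound $\eps'$ from below along an arbitrary sequence of explanations $(F',\eps',G')$ of distributions $Q$ that satisfy \eqref{band}, where we may assume $\eps'\le\eps_n+1/n$.

\subsection{Proof of Proposition~\ref{prp:dense}}

Let $\eta_n=\eps_n/(1-\eps_n)\le\frac12$. Write the odds measure of $(F',\eps',G')$ as $v=\eta_n\Gamma_n$, so that $\|\Gamma_n\|\le1+o(1)$. The left-hand side of \eqref{cross} vanishes when $P$ is replaced by $Q$. By \eqref{band}, it therefore gives each interval a mass of at most $8\kappa_n(1+\|v\|)=o(\eta_n)$ in absolute value. Dividing by $\eta_n$, and writing $w_n=\Gamma_n-G$, we find that the bounded sequence of measures
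\[
F*\big[w_n-\check w_n+\eta_n(\check G*w_n-G*\check w_n)\big]
\]
tends to zero vaguely.

Any subsequence has a further subsequence along which $\eta_n\to\eta\in[0,\frac12]$ and $\Gamma_n\to\Gamma$ vaguely, with $\|\Gamma\|\le\liminf\|\Gamma_n\|\le1$. Convolution with a fixed finite measure is vaguely continuous on bounded sets. So by (A2), $w=\Gamma-G$ satisfies the hypothesis of Lemma~\ref{lem:key} with $a=\eta G$. By \eqref{key2},
\begin{equation}\label{limit}
(1-2\eta)\|w_-\|+\eta(1-\|\Gamma\|)\le\chi(G).
\end{equation}
Since $\|w_-\|\ge1-\|\Gamma\|$, this gives $1-\|\Gamma\|\le\chi(G)/(1-\eta)\le2\chi(G)$. As $\eps'/\eps_n\ge\|\Gamma_n\|\wedge1$, the first claim follows.

If $\chi(G)=0$ and $\eta<\frac12$, then \eqref{limit} gives $w_-=0$, so that $\Gamma=G$. Hence $\|\Gamma_n\|\to1$ and $G'\to G$ weakly. The characteristic function of $F'$ is that of $Q$ divided by that of $(1-\eps')\delta_0+\eps'G'$, and the latter is bounded away from zero. With \eqref{band}, this gives $F'\to F$ weakly. \qed

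\subsection{Proof of Proposition~\ref{prp:count}}

Fix $A>0$, and let $S$ be the union of the intervals of half-width $A$ centered at the atoms of $G$. For large $n$, the $2k$ intervals that make up $S$ and $-S$ are disjoint. By the symmetry of $F'$ and $F$,
\[
Q(S)-Q(-S)\le\eps',\qquad P(S)-P(-S)\ge\eps_n\big(2F([-A,A])-1\big).
\]
Each interval has $P$-mass at most $n^{-r_1+o(1)}+\eps_n$. By \eqref{band}, the two left-hand sides differ by at most $n^{o(1)}(n^{-(1+r_1)/2}+n^{-(1+\beta)/2})=o(\eps_n)$. Let $n\to\infty$, and then $A\to\infty$. \qed

\subsection{A test function for the normal model}

Let $\omega(x)=\frac12(1+x^2\wedge1)$.

\begin{lem}\label{lem:K}
Suppose $T(m)\le\beta<\beta^\dagger(r)$. There are $\lambda>0$ and odd real functions $K=K_n$, continuously differentiable on $[-s,s]$ and zero outside, such that for large $n$
\begin{align}
|K(x)|+|K'(x)|&\le n^{\omega(x/s)-\beta-\lambda}\quad\text{for }|x|\le s,\label{K1}\\
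K*\Phi(\mu)&=1+o(1),\label{K2}\\
|K*\Phi(\theta)|&\le1+o(1)+n^{T(\theta/s)-\beta-\lambda}\quad\text{uniformly in }\theta\in\bbR .\label{K3}
\end{align}
\end{lem}

We use the following case of the Ohsawa--Takegoshi extension theorem \citep{ohsawa}. There is an absolute constant $C$ such that, for every subharmonic $\psi$ on $\bbC$ with $\psi(m)>-\infty$, some entire function $f$ has $f(m)=1$ and
\[
\int_\bbC|f(z)|^2e^{-\psi(z)}(1+|z-m|^2)^{-2}\,\d x\,\d y\le Ce^{-\psi(m)} .
\]

\begin{proof}
Choose $\beta'\in(\beta,1)$ such that $V=V_{\beta'}$ has $V(m)\ge\beta'$. Equality holds, since $T(m)<\beta'$. Put $\lambda=(\beta'-\beta)/5$.

\emph{Step 1: an entire function.} Apply the theorem with $\psi=2(1-\lambda)(\log n)V$. The mean value inequality on discs of radius $1/\log n$ gives
\[
|f(z)|\le C'(\log n)(1+|z-m|^2)\,n^{(1-\lambda)(\tilde V(z)-\beta')},
\]
where $\tilde V(z)$ is the maximum of $V$ over the disc centered at $z$. By \eqref{obstacle}, $\tilde V(z)\le B(x)+y^2+o(1)(1+y^2)$. By Lemma~\ref{lem:env}, $\tilde V(x)\le\beta'\vee T(x)+o(1)$ on $\bbR$. Both estimates are uniform. So $g(z)=f(z)\,n^{-\lambda(z-m)^2/2}$ satisfies $g(m)=1$ and, for large $n$,
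\[
|g(x)|\le n^{(T(x)-\beta')_+-\frac\lambda4(x-m)^2+o(1)},\qquad
|g(x+iy)|\le n^{B(x)-\beta'+\lambda+(1-\frac\lambda4)y^2}.
\]
Replacing $g(z)$ by $\frac12(g(z)+\overline{g(\bar z)})$ preserves these properties and makes $g$ real on $\bbR$.

\emph{Step 2: placing the peak.} Let $m'$ maximize $|g|$ over the compact interval $\{T\le\beta'\}$, which contains $m$. Then $|g(m')|\ge1$, so the first bound forces $m'\to m$. Define $\Psi(\zeta)=g(\zeta/s+m'-m)/g(m')$. Then $\Psi(\mu)=1$ and, for real $\theta,\tau$ and large $n$,
\begin{align}
|\Psi(\theta)|&\le\1_{\{\theta>0\}}+o(1)+n^{T(\theta/s)-\beta'+\lambda},\label{Psi1}\\
|\Psi(\theta+i\tau)|&\le n^{B(\theta/s)-\beta'+2\lambda}\,e^{(1-\frac\lambda4)\tau^2/2}.\label{Psi2}
\end{align}
To check \eqref{Psi1}, suppose first that $\theta/s+m'-m$ lies in $\{T\le\beta'\}$. Then $|\Psi(\theta)|\le1$, and $|\Psi(\theta)|\le n^{-\lambda m^2/4+o(1)}$ if $\theta\le0$. For the other values of $\theta$, the last term suffices.

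\emph{Step 3: deconvolution.} For real $x$, let
\[
K_0(x)=\frac1{\sqrt{2\pi}}\int_\bbR\Psi(\theta+i\tau)\,e^{(\theta+i\tau-x)^2/2}\,\d\tau .
\]
By \eqref{Psi2} and Cauchy's theorem, the integral converges and does not depend on $\theta\in\bbR$. Taking $\theta=x$ shows that $K_0(x)=\mathbb E\,\Psi(x+iZ)$ with $Z$ standard normal, so $K_0$ is real. If $Z'$ is an independent copy of $Z$, then $Z'+iZ$ is rotation invariant. The mean value property gives
\[
K_0*\Phi(\theta)=\mathbb E\,\Psi(\theta+Z'+iZ)=\Psi(\theta).
\]
Now take $\theta=x/2$ if $|x|\le s$, and $\theta=x$ otherwise. In both cases $B(\theta/s)+(\theta-x)^2/s^2=\omega(x/s)$. So \eqref{Psi2} gives, for large $n$,
\[
|K_0(x)|+|K_0'(x)|\le n^{\omega(x/s)-\beta'+3\lambda}=n^{\omega(x/s)-\beta-2\lambda}.
\]
Set $K(x)=[K_0(x)-K_0(-x)]\1_{\{|x|\le s\}}$. Then \eqref{K1} holds, and by \eqref{tail},
\[
\big|K*\Phi(\theta)-\Psi(\theta)+\Psi(-\theta)\big|\le4n^{T(\theta/s)-\beta-2\lambda}.
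\]
Together with \eqref{Psi1} and $T(m)\le\beta$, this gives \eqref{K2} and \eqref{K3}.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:normal}(i)}

Since $\eps_n\ll\kappa_n$, we may pass from $F'$ to $Q$, to $P$, and then to $\Phi$, obtaining for large $n$
\begin{equation}\label{null}
|F'(I)-\Phi(I)|\le5\kappa_n\quad\text{for all intervals }I.
\end{equation}
For any bounded measurable $K$ with $K(x)+K(-x)\le0$, we have $\int K\d F'\le0$, and so
\begin{equation}\label{dual}
\int K\,\d Q\le\eps'\int K*F'\,\d G' .
\end{equation}

\emph{Case 1: $\beta<T(m)$.} Choose $a$ with $1-m<a<\sqrt{1-\beta}$. Let
\begin{equation}\label{psi}
t=\mu+as,\qquad\Lambda=e^{as+1/2}=n^{o(1)},\qquad k=\1_{(t,\infty)}-\Lambda\1_{(t+1,\infty)},\qquad\psi=k*\Phi .
\end{equation}
Then $\psi'(\theta)=\varphi(t-\theta)(1-e^{\theta-\mu})$. So $\psi$ is positive on $(-\infty,\mu]$ and attains its maximum at $\mu$. The expansion $\bar\Phi(x)/\varphi(x)=1/x+O(x^{-3})$ gives
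\[
\psi(\mu)\sim\varphi(as)/(as)^2=n^{-a^2+o(1)} .
\]
Take $K=k-\1_{(-\infty,-t)}$. By \eqref{null} and $a^2<\frac12$, we have $K*F'\le\psi+O(\Lambda\kappa_n)\le(1+o(1))\psi(\mu)$. Since $t>s$, we also have $\int K\d P=\eps_n\psi(\mu)+O(\Lambda/n)$ and $P(|x|>t)=O(n^{-\beta-a^2})$. By \eqref{band},
\[
\Big|\int K\,\d(Q-P)\Big|\le n^{-(1+\beta+a^2)/2+o(1)} .
\]
Both error terms are $o(\eps_n\psi(\mu))$, because $\beta+a^2<1$. So \eqref{dual} gives $\eps'\ge(1-o(1))\eps_n$.

\emph{Case 2: $T(m)\le\beta<\beta^\dagger(r)$.} Take $K$ from Lemma~\ref{lem:K}. For a signed measure $w$ and an interval $I\subset[-s,s]$, integration by parts gives
\begin{equation}\label{parts}
\Big|\int_IK\,\d w\Big|\le\Big(\sup_I|K|+\int_I|K'|\Big)\sup_{I'\subset I}|w(I')|,
\end{equation}
where $I'$ ranges over intervals. By \eqref{tail}, $P$ has density at most $2\varphi$ on $[-s,s]$. Split $[-s,s]$ into $O(s)$ intervals of length at most one. On the one containing $x$, the bound in \eqref{band} is at most $n^{-\omega(x/s)+o(1)}$. So \eqref{K1}, \eqref{K2} and \eqref{parts} give
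\[
\int K\,\d Q=\int K\,\d P+o(\eps_n)=(1+o(1))\eps_n .
\]
By \eqref{K1}, \eqref{null} and \eqref{parts}, $|K*F'-K*\Phi|\le n^{1/2-\beta+o(1)}=o(1)$ uniformly. Therefore \eqref{dual} and \eqref{K3} give
\begin{equation}\label{almost}
(1+o(1))\eps_n\le(1+o(1))\eps'+\eps'\int n^{T(\theta/s)-\beta-\lambda}\,G'(\d\theta).
\end{equation}
In the last term, the set $\{T(\theta/s)\le\beta\}$ contributes at most $\eps'n^{-\lambda}$. Elsewhere $T(\theta/s)-1>\beta-1>-\frac12$, so \eqref{null} gives
\[
F'\{z:|\theta+z|>s\}\ge\bar\Phi(s-|\theta|)-5\kappa_n\ge n^{T(\theta/s)-1-o(1)} .
\]
The remaining contribution is thus at most $n^{1-\beta-\lambda+o(1)}Q(|x|>s)$. By \eqref{tail}, $P(|x|>s)\le4/n$, and then $Q(|x|>s)=O(\kappa_n^2)$ by \eqref{band}. So the last term of \eqref{almost} is $o(\eps_n)$, and $\eps'\ge(1-o(1))\eps_n$. \qed

\subsection{Proof of Proposition~\ref{prp:side}}

The true explanation satisfies both restrictions, so both bounds are at most $\eps_n$. If $\beta<T(m)$, Case 1 above applies. Otherwise $r<\frac14$ and $\beta<\frac12+r$, and we use \eqref{psi} with $a=m$. Then
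\[
\psi(\mu)=n^{-r+o(1)},\qquad0<\psi(-\mu)<\psi(0)\le n^{-4r},\qquad P(|x|>t)=O(n^{-4r}+n^{-\beta-r}).
\]
By \eqref{band}, the integrals of $k(x)$ and of $k(-x)$ against $Q-P$ are at most
\[
n^{o(1)}\big(n^{-1/2-2r}+n^{-(1+\beta+r)/2}\big)=o(\eps_n\psi(\mu))
\]
in absolute value.

If $F'=\Phi$, then $\int k\,\d Q-\psi(0)\le\eps'\psi(\mu)$, while $\int k\,\d P-\psi(0)\sim\eps_n\psi(\mu)$.

If $G'$ is carried by $(0,\infty)$, apply \eqref{dual} to $K(x)=k(x)-k(-x)$. We have $\int K\d P\sim\eps_n\psi(\mu)$, and for $\theta>0$, by \eqref{null},
\[
K*F'(\theta)=\psi(\theta)-\psi(-\theta)+O(\Lambda\kappa_n)\le(1+o(1))\psi(\mu).
\]
In both cases, $\eps'\ge(1-o(1))\eps_n$. \qed

\end{document}
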